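\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{notation}[thm]{Notation}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\WLS}{\mathrm{WLS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Round Complexity of Distributed Weighted Least-Squares Estimation: An Exponential Gap Governed by the Loop-Free Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two kinds of algorithms let each node of a network compute the weighted least-squares estimate of its own state. Gaussian belief propagation is exact on acyclic graphs and is usually fast, but it can fail when there are loops. Iterative matrix inversion always works, but it slows down as the ratio $\gamma$ between the information in joint and self measurements grows. We prove that the difference in speed can be exponential, and that no linear message-passing algorithm has the advantages of both. First, for $N$ up to the loop-free depth, $N$ rounds of belief propagation bring the average normalized mismatch from the centralized estimate down to $O(\log(1+\gamma)/N)$. No smallness condition is needed. Second, take any deterministic algorithm that is linear in the measurements and uses no node identifiers, with arbitrary gains and message sizes. If it reaches a fixed average accuracy in $N$ rounds on networks of large loop-free depth, then its normalized error variance at some node of a loopy network is at least of order $\gamma/N^{2+\eta}$. Here $\eta$ tends to zero as the bound on degrees and dimensions grows. Consequently, the optimal number of rounds for such algorithms falls from $\gamma^{\Theta(1)}$ to $\Theta(\log\gamma)$ when the loop-free depth reaches order $\log\gamma$. Finally, a nonlinear saturation keeps the speed of belief propagation where loops are long, and converges on every graph.
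\end{abstract}

\noindent\textbf{Keywords:} Distributed estimation, Weighted least squares, Gaussian belief propagation, Lower bounds.

\section{Introduction}

In a power grid or a large sensor network, the measurements are too many to be sent to one place, and each node usually cares only about its own part of the state. One therefore wants each node to approach the centralized weighted least-squares (WLS) estimate of that part by exchanging messages with its neighbors. In the terminology of~\cite{sui}, this is the static partially reconstructive problem. Its main cost is the number of communication rounds.

A first approach is iterative matrix inversion~\cite{marellifu}. It converges on every graph, at a speed set by a condition number. Let $\gamma$ be the largest ratio between the information that a joint measurement carries about a node and the information in the self measurement of that node. On graphs of bounded degree, Chebyshev acceleration~\cite{golub} gives a fixed accuracy in $O(\sqrt\gamma)$ rounds.

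A second approach is the algorithm of~\cite{tai}, which is a form of Gaussian belief propagation~\cite{weiss,malioutov}. It is exact after finitely many steps on acyclic graphs. Sui, Marelli, Fu and Lu~\cite{sui} proved that on cyclic graphs its error decays exponentially with the loop-free depth, if the graph is sparse enough and the joint measurements are weak enough. Later analyses assume a dominance condition~\cite{marelli20} or scalar states~\cite{yang}. For walk-summable models, the average error in the variances is bounded in terms of the girth in~\cite{liu}. In general the estimates converge only under a spectral condition~\cite{du}, which can fail for vector states~\cite{cheng}. Modifications that restore convergence include diagonal loading~\cite{johnson} and reweighting~\cite{ruozzi}.

The simulations in~\cite{sui} show belief propagation to be much faster than matrix inversion, and its authors suggest that the loop-free depth should decide between the two. This raises three questions. How large is the advantage? What loop-free depth does it require? Can a better algorithm keep the advantage and also be reliable in the presence of loops?

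We answer these questions for the class of all linear message-passing estimators. Accuracy is measured by the mean squared difference from the centralized estimate, normalized by the self information and averaged over the nodes. Degrees and dimensions are bounded.
\begin{enumerate}
\item Within the loop-free depth, belief propagation reaches any fixed accuracy in $O(\log\gamma)$ rounds, for all measurement matrices (Theorem~\ref{thm:fast}). This order is optimal.
\item Every estimator in the class that is accurate after $N$ rounds on networks of large loop-free depth has normalized error variance of order at least $\gamma/N^{2+\eta}$ somewhere in a loopy network (Theorem~\ref{thm:tradeoff}). To keep all errors bounded it must use almost as many rounds as Chebyshev iteration, \emph{even on the networks of large loop-free depth}.
\item The optimal number of rounds is a power of $\gamma$ if the loop-free depth is at most $c\log\gamma$, and is of order $\log\gamma$ if that depth is at least $C\log\gamma$ (Theorem~\ref{thm:threshold}).
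\end{enumerate}
To our knowledge, no lower bound of this kind was known. The square-root lower bounds of distributed optimization~\cite{arjevani,scaman} concern a vector shared by all nodes, and they restrict the local operations. Ours allows arbitrary computations on the model matrices, including the Schur complements that make belief propagation fast.

Several ingredients come from earlier work. The comparison of two initializations in Section~\ref{sec:fast} is from~\cite{sui}. That a local algorithm cannot distinguish a graph from its lifts goes back to Angluin~\cite{angluin}, and was applied to quadratic minimization by Ruozzi and Tatikonda~\cite{ruozzi}. Their obstruction is a lift that is not positive definite, which cannot occur in a WLS problem. We instead build a Boolean cube of lifts, and apply to it the degree argument of Nisan and Szegedy~\cite{nisan}. A related use of Markov's inequality for random lifts appears in~\cite{chen}.

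Section~\ref{sec:formulation} states the problem. Section~\ref{sec:graphs} defines linear message-passing estimators and lifts, and Section~\ref{sec:prelim} collects standard tools. Sections~\ref{sec:fast} and~\ref{sec:tradeoff} analyze the accuracy within and beyond the loop-free depth. Section~\ref{sec:rounds} derives the round complexity and describes the saturated estimator. Section~\ref{sec:conclusion} concludes. Proofs of the auxiliary results are in the Appendix.

\section{Problem Formulation}\label{sec:formulation}

We use the model of~\cite{sui}. A \emph{network} $\G$ is a finite simple graph with $|\G|$ nodes, together with measurement equations. Node $i$ has neighbors $\mathcal N_i$ and an unknown deterministic state $x_i\in\mathbb R^{n_i}$. Each node has a self measurement and each edge has a joint measurement:
\[
z_i=C_ix_i+v_i,\qquad z_{i,j}=C_{i,j}x_i+C_{j,i}x_j+v_{i,j}.
\]
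The noises are independent, zero-mean and Gaussian, with covariances $R_i>0$ and $R_{i,j}>0$. Gaussianity is needed only in Proposition~\ref{prop:sat}. We do not require $\G$ to be connected. Requiring it would change no result, since one can pass to components.

\begin{assumption}
For every node, $\Omega_i:=C_i^TR_i^{-1}C_i>0$.
\end{assumption}

\noindent\textbf{Algorithm 1} (Distributed WLS~\cite{tai,sui}). Start from $Q_{j\to i}(0)=0$ and $\alpha_{j\to i}(0)=0$. At step $N=1,2,\ldots$, node $i$ forms
\[
Q_i(N)=\Omega_i+\sum_{j\in\mathcal N_i}Q_{j\to i}(N-1),\qquad
\alpha_i(N)=C_i^TR_i^{-1}z_i+\sum_{j\in\mathcal N_i}\alpha_{j\to i}(N-1),
\]
and outputs $\Sigma_i(N)=Q_i^{-1}(N)$ and $\hat x_i(N)=\Sigma_i(N)\alpha_i(N)$. Let $Q_{i\setminus j}(N)$ and $\alpha_{i\setminus j}(N)$ be the same expressions without the term from $j$. Node $i$ computes
\[
R_{i\to j}(N)=R_{i,j}+C_{i,j}Q_{i\setminus j}^{-1}(N)C_{i,j}^T
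\]
and sends to $j$
\begin{align*}
Q_{i\to j}(N)&=C_{j,i}^TR_{i\to j}^{-1}(N)C_{j,i},\\
\alpha_{i\to j}(N)&=C_{j,i}^TR_{i\to j}^{-1}(N)\bigl(z_{i,j}-C_{i,j}Q_{i\setminus j}^{-1}(N)\alpha_{i\setminus j}(N)\bigr).
\end{align*}
Thus $\hat x_i(N+1)$ is available after $N$ rounds of communication.

\begin{notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, and order symmetric matrices by positive semi-definiteness. The \emph{loop-free depth} $l_i\le\infty$ of node $i$ is the largest $l$ for which the nodes within $l$ hops of $i$ induce an acyclic graph. The loop-free depth of the network is $\min_il_i$. Put
\[
H_{i,j}=R_{i,j}^{-1/2}C_{i,j}\Omega_i^{-1/2}.
\]
Fix an integer $D\ge5$. For $\gamma>0$, let $\GG(\gamma,l)$ be the class of networks in which all degrees and all dimensions of states and measurements are at most $D$, all $\|H_{i,j}\|^2$ are at most $\gamma$, and the loop-free depth is at least $l$.
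\end{notation}

\begin{defn}
Let $\hat x^{\WLS}$ be the centralized WLS estimate. The \emph{mismatch} of an estimator $\hat x$ at node $i$, and its \emph{average mismatch}, are
\[
\E_i=\mathbb E\bigl\|\Omega_i^{1/2}(\hat x_i-\hat x_i^{\WLS})\bigr\|^2,\qquad
\bar\E=\frac1{|\G|}\sum_i\E_i .
\]
We also write $\Gamma$ for the covariance of the stacked vector $(\Omega_i^{1/2}\hat x_i)_i$.
\end{defn}

A node that uses only its self measurement has $\E_i\le n_i$. A biased linear estimator has unbounded mismatch as $x$ varies, so we consider only unbiased ones.

\begin{rem}
Averaging over nodes is necessary for any rate better than $\sqrt\gamma$. Take a path with $L$ edges and scalar states, and measure each difference $x_i-x_{i+1}$ with variance $1/L$. Let the self measurements have variance $1$ at the two ends and $10L$ elsewhere, so that $\gamma=10L^2$. At one end the WLS variance is at most $2/3$. Without the self measurement of the other end, it is at least $10/11$. So this node needs $L=\sqrt{\gamma/10}$ rounds. Theorem~\ref{thm:fast} shows that such nodes are rare.
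\end{rem}

\section{Graph Representations}\label{sec:graphs}

\subsection{Acyclic representation and linear message passing}

Each node numbers its links, so that it can treat them differently. The classes $\GG(\gamma,l)$ include all such numberings. A walk is \emph{non-backtracking} if it never traverses an edge twice in a row.

The non-backtracking walks of length at most $N$ that start at $i$ form a rooted tree $\mathcal A_i^N$. This is the acyclic representation of~\cite{sui}, also called the computation tree. Each node or edge $t$ of this tree corresponds to a node or edge $\G(t)$ of $\G$. It inherits the matrices and link numbers of $\G(t)$, but not its name.

\begin{defn}\label{def:lmp}
An \emph{$N$-round linear message-passing (LMP) estimator} is any rule that assigns gain matrices $K_t$ to the nodes and edges of each such labeled tree. Its output at node $i$ is
\[
\hat x_i=\sum_{t\in\mathcal A_i^N}K_t\,z_{\G(t)} .
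\]
\end{defn}

The rule may depend on $N$, $D$, $\gamma$ and $l$. By induction on the rounds, every deterministic algorithm without node identifiers has this form, provided that its messages and outputs depend linearly on the measurements. The value of $N$ exceeds its number of rounds by at most one. There is no limit on message size, on memory, or on how the gains are computed from the matrices.

The class contains Algorithm~1, its damped and reweighted versions, and the Richardson, Chebyshev and alternating direction methods with preset or deterministically computed local parameters. It does not contain conjugate gradients, which uses global inner products.

Algorithm~1 performs block elimination on $\mathcal A_i^N$ from the leaves to the root~\cite{tai,sui,weiss}. Hence $\hat x_i(N+1)$ is the WLS estimate at the root of that tree, and is unbiased. The matrix $\Sigma_i(N+1)$ is the root block of the inverse information matrix of the tree.

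\subsection{Lifts}

A network $\tilde\G$ is a \emph{$k$-sheeted lift} of $\G$ if there is a $k$-to-one map from its nodes onto those of $\G$ with two properties. It maps the neighbors of each node bijectively onto the neighbors of its image, and it preserves matrices and link numbers. As in any network, the noises of $\tilde\G$ are independent. A node of $\tilde\G$ and its image have the same labeled tree.

\begin{lem}\label{lem:girth}
Let $\B$ be a connected network. There is $\beta\ge2$, depending only on its graph, such that for every integer $l\ge0$, each lift of $\B$ has a lift with at most $\beta^l$ sheets and loop-free depth at least $l$.
\end{lem}

\begin{lem}\label{lem:transfer}
Let an LMP estimator be unbiased on a $k$-sheeted lift $\tilde\G$ of $\G$. Then it is unbiased on $\G$, and $\|\Gamma(\G)\|\le\|\Gamma(\tilde\G)\|$. If $\tilde\imath$ lies over $i$, then $\Var(f^T\hat x_i)\le k\Var(f^T\hat x_{\tilde\imath})$ for every vector $f$.
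\end{lem}

\section{Preliminaries}\label{sec:prelim}

Replace $x_i$ by $\Omega_i^{1/2}x_i$, $z_i$ by $\Omega_i^{-1/2}C_i^TR_i^{-1}z_i$, and $z_{i,j}$ by $R_{i,j}^{-1/2}z_{i,j}$. We call the result the \emph{normalized coordinates}. In them, $C_i$, $R_i$ and $R_{i,j}$ are identities and $C_{i,j}=H_{i,j}$. Algorithm~1 and centralized WLS commute with this change.

Stack the normalized self measurements in $z_{\rm s}$, the joint measurements in $z_{\rm j}$, and their matrices in $H$. With $J=I+H^TH$,
\begin{equation}\label{eq:wls}
\hat x^{\WLS}=z_{\rm s}+J^{-1}H^T(z_{\rm j}-Hz_{\rm s}),\qquad \Cov(\hat x^{\WLS})=J^{-1}.
\end{equation}
In any coordinates, the Gauss--Markov theorem gives, for every linear unbiased $\hat x$,
\begin{equation}\label{eq:gm}
\Cov(\hat x)=\Cov(\hat x^{\WLS})+\Cov(\hat x-\hat x^{\WLS}).
\end{equation}

The next proposition is the classical Chebyshev bound~\cite{golub}, written for our criterion.

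\begin{prop}\label{prop:cheb}
Let $\kappa=1+2D\gamma$ and $\rho_N=\min\{1,2e^{-2N/\sqrt\kappa}\}$. There is an unbiased $N$-round LMP estimator $\hat x^{\rm Ch}$ which satisfies, on $\GG(\gamma,0)$ and in normalized coordinates,
\[
\Cov(\hat x^{\rm Ch}-\hat x^{\WLS})\le\rho_N^2I .
\]
In particular, $\E_i\le n_i\rho_N^2$ at every node.
\end{prop}

We also need a version of the bound of~\cite{nisan} on polynomials that approximate the OR function.

\begin{lem}\label{lem:markov}
Let $p$ be a real polynomial of degree at most $N$ in $m>4N^2$ variables, with $p(0)>0$. Then $|p(\omega)|>p(0)/2$ for some nonzero $\omega\in\{0,1\}^m$.
\end{lem}

\section{Accuracy Analysis within the Loop-Free Depth}\label{sec:fast}

\subsection{Main Result}

\begin{thm}\label{thm:fast}
For every network and every $N\ge1$, the estimates $\hat x_i(N+1)$ of Algorithm~1 satisfy
\[
\sum_{i:\,l_i\ge N}\E_i\le\frac{\Lambda}{N},\qquad
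\Lambda=\sum_i\sum_{j\in\mathcal N_i}\log\det\bigl(I+H_{i,j}H_{i,j}^T\bigr),
\]
and $\E_i\le n_i$ whenever $l_i\ge N$. In particular, on $\GG(\gamma,N)$,
\[
\bar\E\le\frac{D^2\log(1+\gamma)}{N}.
\]
\end{thm}

\begin{rem}
The bounds of~\cite{sui} come from a contraction in the Riemannian distance, which is lost when the joint measurements are strong. We use a potential instead. As long as the total error is large, each round must reduce a sum of log-determinants by at least that error, and the sum starts at no more than $\Lambda$.
\end{rem}

\subsection{Proof of Theorem~\ref{thm:fast}}

We work in normalized coordinates. Following~\cite{sui}, we run the matrix recursion from two initializations,
\[
Q^0_{j\to i}(0)=0\qquad\text{and}\qquad Q^{\rm M}_{j\to i}(0)=H_{i,j}^TH_{i,j},
\]
and mark the resulting quantities with the same superscripts. The first run is Algorithm~1. For either run, define
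\begin{gather*}
P_{i\to j}(N)=H_{i,j}Q_{i\setminus j}^{-1}(N)H_{i,j}^T,\qquad
S_{i,j}(N)=\bigl(I+P_{i\to j}(N)+P_{j\to i}(N)\bigr)^{-1},\\
\chi(N)=\sum_i\tr\bigl(\Sigma_i(N)-I\bigr)+\sum_{\text{edges }\{i,j\}}\tr\bigl(I-S_{i,j}(N)\bigr).
\end{gather*}
For $X,Y\ge0$, let $F(X,Y)=\tr X(I+X+Y)^{-1}$. The proof rests on two lemmas.

\begin{lem}\label{lem:trace}
For either run and every $N\ge2$,
\[
\chi(N)=\sum_i\sum_{j\in\mathcal N_i}\Bigl[F\bigl(P_{i\to j}(N),P_{j\to i}(N)\bigr)-F\bigl(P_{i\to j}(N),P_{j\to i}(N-1)\bigr)\Bigr].
\]
\end{lem}

\begin{lem}\label{lem:logdet}
If $X\ge0$ and $0\le Y_1\le Y_2$, then
\[
F(X,Y_1)-F(X,Y_2)\le\log\det(I+Y_2)-\log\det(I+Y_1).
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
The update of the matrices $Q_{j\to i}$ preserves order, and its values lie between the two initializations. Hence the messages $Q^0_{j\to i}(N)$ are nondecreasing, the messages $Q^{\rm M}_{j\to i}(N)$ are nonincreasing, and the former lie below the latter. So, on each directed edge,
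\begin{equation}\label{eq:mono}
P^{\rm M}(N)\le P^{\rm M}(N+1)\le P^0(N+1)\le P^0(N).
\end{equation}
It follows that every term of
\[
\Theta(N):=\chi^0(N)-\chi^{\rm M}(N)=\sum_i\tr\bigl(\Sigma_i^0(N)-\Sigma_i^{\rm M}(N)\bigr)+\sum_{\{i,j\}}\tr\bigl(S^{\rm M}_{i,j}(N)-S^0_{i,j}(N)\bigr)
\]
is nonnegative and nonincreasing in $N$. Define the potential
\[
\Phi(N)=\sum_i\sum_{j\in\mathcal N_i}\Bigl[\log\det\bigl(I+P^0_{i\to j}(N)\bigr)-\log\det\bigl(I+P^{\rm M}_{i\to j}(N)\bigr)\Bigr].
\]
Then $\Phi(N)\ge0$. Also $\Phi(1)\le\Lambda$, because $P^0_{i\to j}(1)=H_{i,j}H_{i,j}^T$.

By~\eqref{eq:mono}, Lemmas~\ref{lem:trace} and~\ref{lem:logdet} bound $\chi^0(N)$ by the decrease at step $N$ of the first group of log-determinants. They bound $-\chi^{\rm M}(N)$ by the increase of the second group. Therefore $\Theta(N)\le\Phi(N-1)-\Phi(N)$ for $N\ge2$, and
\begin{equation}\label{eq:theta}
N\,\Theta(N+1)\le\sum_{k=2}^{N+1}\Theta(k)\le\Phi(1)\le\Lambda .
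\end{equation}

Now let $l_i\ge N$, and let $U$ be the set of nodes within $N$ hops of $i$. The graph induced by $U$ coincides with $\mathcal A_i^N$. So no measurement is repeated in the tree, and $\Sigma_i^0(N+1)\le I$ is the true covariance of $\hat x_i(N+1)$.

The second initialization adds to the diagonal block of each leaf the contributions of the edges that leave $U$. The second run therefore performs block elimination on the principal submatrix $J_{UU}$, and
\[
\Sigma_i^{\rm M}(N+1)=[(J_{UU})^{-1}]_{ii}\le[J^{-1}]_{ii}
\]
by the Schur complement formula. From~\eqref{eq:gm},
\[
\E_i=\tr\bigl(\Sigma_i^0(N+1)-[J^{-1}]_{ii}\bigr)\le\tr\bigl(\Sigma_i^0(N+1)-\Sigma_i^{\rm M}(N+1)\bigr)\le n_i .
\]
Summing over these nodes and using~\eqref{eq:theta} gives the first bound. On $\GG(\gamma,N)$ we have $\Lambda\le|\G|D^2\log(1+\gamma)$, which gives the last one.
\end{proof}

\section{Accuracy Analysis beyond the Loop-Free Depth}\label{sec:tradeoff}

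\subsection{Main Result}

From now on,
\[
d=\Bigl\lfloor\frac{D+1}2\Bigr\rfloor\ge3,\qquad \eta=\frac{2}{\log_2(d-1)},\qquad c_0=\frac1{640^2d^3}.
\]
Note that $\eta\le2$, and that $\eta\to0$ as $D\to\infty$.

\begin{thm}\label{thm:tradeoff}
There is a constant $\beta\ge2$, depending only on $D$, with the following property. Let $N\ge1$ and $L\ge l\ge0$ be integers. Suppose that an $N$-round LMP estimator is unbiased on $\GG(\gamma,l)$ and has $\bar\E\le1/16$ on every network in $\GG(\gamma,L)$. Then some network in $\GG(\gamma,l)$ has a node $o$ with
\[
\E_o\ge\frac{c_0\,\gamma}{\beta^{\,l}N^{2+\eta}}-1 .
\]
This network can be chosen with at most $12d^2\beta^{\,l+L+6}N^{4\log_2\beta}$ nodes.
\end{thm}

\begin{rem}
The depth $L$ may be arbitrarily large, so accuracy is demanded only on the most tree-like networks. Take $l=0$. An LMP estimator that matches the $O(\log\gamma)$ rounds of Algorithm~1 on those networks must, on another network, make some node worse than its own self measurement by a factor of order $\gamma/(\log\gamma)^{2+\eta}$. No choice of damping, reweighting or momentum avoids this.
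\end{rem}

If one asks for a bound on the joint covariance $\Gamma$, then neither long loops nor random identifiers help.

\begin{cor}\label{cor:random}
Give the nodes independent, identically distributed random labels, and let the gains in Definition~\ref{def:lmp} depend also on the labels in the tree. Let $L\ge N\ge1$. Suppose that on $\GG(\gamma,L)$ the estimator is unbiased for every labeling, and that the mean of $\bar\E$ over the labels is at most $1/16$. Then, on some network in $\GG(\gamma,L)$, the mean of $\|\Gamma\|$ is at least $c_0\gamma/N^{2+\eta}$.
\end{cor}

\subsection{Proof of Theorem~\ref{thm:tradeoff}}

The proof has three parts. In Section~\ref{sub:family} we describe networks in which an accurate node must reduce the weight of its own best measurement. In Section~\ref{sub:rewire} we build many separate rewirings. Each of them makes such a reduction very costly, and an estimator with few rounds cannot respond to all of them. In Section~\ref{sub:finish} we restore the loop-free depth.

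\subsubsection{A family of networks}\label{sub:family}

Let $q=2d-1$. The graph of the base network $\B$ is complete bipartite. One side has $q$ \emph{vector nodes}, with states in $\mathbb R^d$. The other side has $d$ \emph{hubs}, with scalar states, which we call the hubs of \emph{types} $1,\ldots,d$. There are three kinds of measurements, all with identity noise covariance:
\begin{itemize}
\item every node $i$ has a \emph{weak} self measurement of $\sqrt{d/\gamma}\,x_i$;
\item every vector node $i$ also has a self measurement $s_i$ of $\mathbf 1^Tx_i$, the sum of its coordinates;
\item the edge between a vector node $i$ and a hub $j$ of type $a$ measures $\sqrt d\,([x_i]_a-x_j)$.
\end{itemize}
Since $\Omega_i\ge(d/\gamma)I$, every lift of $\B$ belongs to $\GG(\gamma,0)$. In a lift, each vector node has one hub of each type, and each hub has $q$ neighbors. We take for $\beta$ the constant of Lemma~\ref{lem:girth}.

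Consider a linear unbiased estimator on a lift. For a vector node $o$, put $V_o=\Var(\mathbf 1^T\hat x_o)$, and let $h_i$ be the total coefficient of $s_i$ in $\mathbf 1^T\hat x_o$. The variance $V_o$ is the sum of the squared coefficients of all measurements. Since $\Omega_o\ge\mathbf 1\mathbf 1^T$, equation~\eqref{eq:gm} gives
\begin{equation}\label{eq:EV}
\E_o\ge V_o-V_o^{\WLS}\ge V_o-1 .
\end{equation}

\begin{lem}\label{lem:gain}
If $\bar\E\le1/16$ on a lift of $\B$, then some vector node $o$ has $V_o\le9/10$. For this node, $1-h_o\ge1/20$.
\end{lem}

\begin{proof}
Let the lift have $n$ vector nodes. It then has $nd/q\le3n/5$ hubs. For a function $u$ on the hubs, define a function $\sigma u$ on the vector nodes by
\[
(\sigma u)_i=\sum_{j\in\mathcal N_i}u_j .
\]
Let $\Pi$ be the orthogonal projection onto the complement of the range of $\sigma$. Its rank is at least $2n/5$.

Put $y_i=s_i-d^{-1/2}\sum_{j\in\mathcal N_i}z_{i,j}$. Then $y=\sigma x_{\rm hub}+\nu-\nu'$, where $x_{\rm hub}$ is the vector of hub states, $\nu$ is the noise in $s$, and $\nu'$ is independent of $\nu$ with identity covariance. Hence $s-\frac12\Pi y$ is an unbiased estimator of $(\mathbf 1^Tx_i)_i$, with covariance
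\[
(I-\tfrac12\Pi)^2+\tfrac14\Pi=I-\tfrac12\Pi .
\]
So $\sum_oV_o^{\WLS}\le4n/5$. The lift has at most $8n/5$ nodes, and~\eqref{eq:EV} gives $\sum_oV_o\le4n/5+n/10$. Choose $o$ with $V_o\le9/10$. Then $h_o\le\sqrt{9/10}<19/20$.
\end{proof}

\begin{lem}\label{lem:test}
For every vector node $o$ and every function $u$ on the hubs,
\[
\Bigl((\sigma u)_o-\sum_ih_i(\sigma u)_i\Bigr)^2\le\frac{2d^2}{\gamma}\,\|u\|^2\,V_o .
\]
\end{lem}

\begin{proof}
Consider the state with $x_j=u_j$ at every hub, in which each $[x_i]_a$ equals the value of $u$ at the type-$a$ hub of $i$. Its squared norm is $(q+1)\|u\|^2=2d\|u\|^2$. Without noise, all joint measurements vanish, $s=\sigma u$, and the weak measurements have total squared norm $2d^2\|u\|^2/\gamma$. On these data an unbiased estimator returns $\mathbf 1^T\hat x_o=(\sigma u)_o$. The expression being squared is therefore the contribution of the weak measurements. Apply the Cauchy--Schwarz inequality.
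\end{proof}

We now describe the functions $u$ that we will use. Suppose that $l_o\ge2r$, with $r\ge1$. Let $W$ be the set of words $w=(a_1,\ldots,a_r)$ in the types with $a_k\ne a_{k+1}$, so that
\[
|W|=d(d-1)^{r-1}.
\]
For $w\in W$, consider the paths of length $2r$ from $o$ whose successive hubs have types $a_1,\ldots,a_r$. Let $\mathcal S_w$ be the set of their endpoints. The sets $\mathcal S_w$ are disjoint, and each has $(q-1)^r$ elements.

Define $u^w$ to be $(-1)^{k-1}$ on the $k$-th hubs of these paths, and zero on all other hubs. Each intermediate vector node of the paths has one hub of each sign. Hence, writing $\delta_i$ for the indicator of node $i$,
\begin{equation}\label{eq:uw}
\sigma u^w=\delta_o+(-1)^{r-1}\sum_{i\in\mathcal S_w}\delta_i,\qquad
\|u^w\|^2=\sum_{k=1}^r(q-1)^{k-1}\le(q-1)^r .
\end{equation}

\subsubsection{A cube of rewirings}\label{sub:rewire}

\begin{lem}\label{lem:key}
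Let an $N$-round LMP estimator, $N\ge1$, be unbiased on all lifts of $\B$. Let $r$ be the least integer with $(d-1)^r\ge4N^2$. Suppose that $\bar\E\le1/16$ on a lift $\G_*$ of loop-free depth at least $2r$. Then some lift of $\B$ with at most $4d|\G_*|$ nodes has a vector node $o$ with
\[
V_o\ge c_0\gamma/N^{2+\eta}.
\]
\end{lem}

\begin{proof}
Choose $o$ in $\G_*$ by Lemma~\ref{lem:gain}. We split the argument into four steps.

\emph{Step 1: The networks $\G_\omega$.} Let $\G_*'$ be a disjoint copy of $\G_*$, in which $i'$ denotes the copy of $i$. For each $w\in W$ and each $i\in\mathcal S_w$, add a disjoint copy $\B_i$ of $\B$. Let $i''$ be the node of $\B_i$ that has the same image in $\B$ as $i$. For each $w$, fix two distinct types $b,b'$ that differ from its last letter. This is possible because $d\ge3$.

Given $\omega\in\{0,1\}^W$, do the following for every $w$ with $\omega_w=1$ and every $i\in\mathcal S_w$:
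\begin{enumerate}
\item the nodes $i$ and $i''$ exchange their hubs of type $b$;
\item the nodes $i'$ and $i''$ exchange their hubs of type $b'$.
\end{enumerate}
No edge takes part in two exchanges. Each exchange involves two edges over the same edge of $\B$, so the result $\G_\omega$ is again a lift of $\B$. All the $\G_\omega$ have the same nodes, and there are at most $(2+q+d)|\G_*|\le4d|\G_*|$ of them.

Let $h_i(\omega)$ and $V_o(\omega)$ be the quantities of Section~\ref{sub:family} for the node $o$ of $\G_\omega$. Define
\[
p(\omega)=1-h_o(\omega)+h_{o'}(\omega).
\]
When $\omega=0$, the network $\G_*$ is disconnected from the rest. So $h_{o'}(0)=0$ and $p(0)\ge1/20$.

\emph{Step 2: The function $p$ is a polynomial of degree at most $N$.} For any two nodes, the indicator that they are adjacent in $\G_\omega$ is one of $0$, $1$, $\omega_w$ or $1-\omega_w$.

The labeled tree of $o$ is the same in all the $\G_\omega$. It is that of the image of $o$ in $\B$. So the gain applied to the measurement $s$ at the end of a non-backtracking walk $\pi$ is a number $g(\bar\pi)$ that depends only on the image $\bar\pi$ of the walk in $\B$. Moreover, a walk in a lift is non-backtracking exactly when its image is. Therefore
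\[
h_i(\omega)=\sum_{\pi}g(\bar\pi)\prod_{k=1}^{|\pi|}\mathbb I\{\pi_{k-1}\text{ and }\pi_k\text{ are adjacent in }\G_\omega\}.
\]
The sum is over all node sequences $\pi=(\pi_0,\ldots,\pi_{|\pi|})$ from $o$ to $i$, with $|\pi|\le N$, whose image is a non-backtracking walk. This index set does not depend on $\omega$, and each product has degree at most $N$.

\emph{Step 3: If $\omega\ne0$, then $p(\omega)$ is small unless $V_o(\omega)$ is large.} Pick $w$ with $\omega_w=1$. Define $u$ as $u^w$ on $\G_*$, and as minus the copy of $u^w$ on $\G_*'$. For each $i\in\mathcal S_w$, let $u$ equal $(-1)^r$ on the type-$b$ hub of $\B_i$, and $-(-1)^r$ on its type-$b'$ hub. Let $u$ vanish elsewhere.

The hubs of $\G_*$ that take part in any exchange are at distance $2r+1$ from $o$ in $\G_*$, so $u$ vanishes on them. The same holds in $\G_*'$. Also, $u$ vanishes on the copies of $\B$ that belong to other words. So~\eqref{eq:uw} still describes the contributions of the hubs of $\G_*$ and $\G_*'$ to $\sigma u$.

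For $i\in\mathcal S_w$, the node $i$ has received a hub of value $(-1)^r$, which cancels its term in~\eqref{eq:uw}. The same happens at $i'$ with opposite signs. The node $i''$ has lost both nonzero hubs of $\B_i$, and the other vector nodes of $\B_i$ are adjacent to both. Hence, in $\G_\omega$,
\[
\sigma u=\delta_o-\delta_{o'},\qquad \|u\|^2\le4(q-1)^r .
\]
Lemma~\ref{lem:test} now gives
\begin{equation}\label{eq:pV}
p(\omega)^2\le\frac{8d^2(q-1)^r}{\gamma}\,V_o(\omega)\qquad\text{for all }\omega\ne0 .
\end{equation}

\emph{Step 4: Conclusion.} We have $|W|>(d-1)^r\ge4N^2$. By Lemma~\ref{lem:markov}, some $\omega\ne0$ has $|p(\omega)|>1/40$. For this $\omega$, inequality~\eqref{eq:pV} yields
\[
V_o(\omega)\ge\frac{\gamma}{12800\,d^2(q-1)^r}.
\]
Finally, $q-1=2(d-1)=(d-1)^{1+\eta/2}$ and $(d-1)^{r-1}<4N^2$. Hence
\[
(q-1)^r\le2d\,(4N^2)^{1+\eta/2}\le32\,d\,N^{2+\eta}.
\]
Since $12800\cdot32=640^2$, the lemma follows.
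\end{proof}

\subsubsection{Restoring the loop-free depth}\label{sub:finish}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
By Lemmas~\ref{lem:girth} and~\ref{lem:transfer}, the estimator is unbiased on all lifts of $\B$. Let $r$ be as in Lemma~\ref{lem:key}, so that $r\le3+2\log_2N$. Lemma~\ref{lem:girth} provides a lift $\G_*$ of $\B$ with loop-free depth at least $L+2r$ and
\[
|\G_*|\le3d\beta^{L+2r}\le3d\beta^{L+6}N^{4\log_2\beta}.
\]
It belongs to $\GG(\gamma,L)$, so Lemma~\ref{lem:key} applies. It gives a lift with at most $4d|\G_*|$ nodes and a node of variance at least $c_0\gamma/N^{2+\eta}$.

Lift this network once more, with at most $\beta^l$ sheets, to obtain loop-free depth at least $l$. By Lemma~\ref{lem:transfer}, the variance is divided by at most $\beta^l$. The theorem follows from~\eqref{eq:EV}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
On a network of loop-free depth at least $N$, the nodes of $\mathcal A_i^N$ are distinct nodes of the network, so their labels are independent. The mean gains thus depend only on the tree. They define an LMP estimator, which is unbiased on $\GG(\gamma,L)$.

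Both $\bar\E$ and $\|\Gamma\|$ are convex functions of the gains. By Jensen's inequality, it suffices to prove the claim for this LMP estimator. As in the previous proof, Lemma~\ref{lem:key} gives a lift of $\B$ on which
\[
\|\Gamma\|\ge V_o\ge c_0\gamma/N^{2+\eta}.
\]
The first inequality uses $\Omega_o\ge\mathbf 1\mathbf 1^T$. Pass to a further lift of loop-free depth at least $L$. By Lemma~\ref{lem:transfer}, $\|\Gamma\|$ does not decrease.
\end{proof}

\section{Analysis of the Number of Rounds}\label{sec:rounds}

\subsection{Main Result}

Fix $0<\varepsilon\le1/16$. Let $N_{\rm a}(\gamma,l)$ be the least $N$ for which some $N$-round LMP estimator is unbiased and has $\bar\E\le\varepsilon$ on every network in $\GG(\gamma,l)$.

Let $N_{\rm s}(\gamma,l)$ be the least such $N$ when the estimator must also be \emph{safe}, meaning that $\E_i\le D$ at every node of these networks. This is the level guaranteed without any communication.

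\begin{thm}\label{thm:threshold}
There are constants $c,C>0$, depending only on $D$ and $\varepsilon$, such that the following hold for all $\gamma\ge C$.
\begin{enumerate}
\item If $l\ge C\log\gamma$, then
\[
c\log\gamma\le N_{\rm a}(\gamma,l)\le N_{\rm s}(\gamma,l)\le C\log\gamma ,
\]
and the upper bound is attained by Algorithm~1.
\item If $l\le c\log\gamma$, then
\[
\gamma^c\le N_{\rm a}(\gamma,l)\le N_{\rm s}(\gamma,l)\le C\sqrt\gamma ,
\]
and the upper bound is attained by Chebyshev iteration.
\item For every $l$,
\[
N_{\rm s}(\gamma,l)\ge c\,\bigl(\gamma\beta^{-l}\bigr)^{1/(2+\eta)} .
\]
\end{enumerate}
\end{thm}

\begin{rem}
The exponential gap already occurs with states of dimension at most three and degrees at most five. By item~3, if $l=o(\log\gamma)$ then the exponent $1/2$ of Chebyshev iteration is optimal for safe estimators, up to an error that vanishes as $D\to\infty$.
\end{rem}

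\subsection{Proof of Theorem~\ref{thm:threshold}}

\emph{Upper bounds.} By Theorem~\ref{thm:fast}, Algorithm~1 is safe and has $\bar\E\le\varepsilon$ after
\[
N=\lceil D^2\log(1+\gamma)/\varepsilon\rceil
\]
rounds, provided that $l\ge N$. By Proposition~\ref{prop:cheb}, Chebyshev iteration has both properties for every $l$ after $\lceil\frac14\sqrt\kappa\log(4D/\varepsilon)\rceil$ rounds.

\emph{The logarithmic lower bound.} Let an $N$-round estimator have $\bar\E\le\varepsilon$ on $\GG(\gamma,l)$, and put $r=\lfloor N/2\rfloor+1$. Take a lift of $\B$ with loop-free depth at least $l+2r$, and choose $o$ by Lemma~\ref{lem:gain}. The nodes of any $\mathcal S_w$ are at distance $2r>N$ from $o$, so $h_i=0$ on $\mathcal S_w$. Lemma~\ref{lem:test} and~\eqref{eq:uw} give
\[
\frac1{400}\le(1-h_o)^2\le\frac{2d^2(q-1)^r}{\gamma}.
\]
Hence, for every $l$,
\[
N\ge2r-2\ge2\log_{q-1}\frac{\gamma}{800d^2}-2 .
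\]
This step holds for any linear unbiased estimator that uses only measurements within $N$ hops, even one designed with knowledge of the whole network. It also shows that $N\ge1$ when $\gamma$ is large, which we use below.

\emph{The polynomial lower bounds.} Apply Theorem~\ref{thm:tradeoff} with $L=l$. For a safe estimator it gives $c_0\gamma\le(D+1)\beta^lN^{2+\eta}$, which is item~3.

Without safety, we still have $\E_o+1\le\varepsilon|\G|+1\le2|\G|$ on the network $\G$ of that theorem. Its size bound and $\eta\le2$ then give
\[
c_0\gamma\le24d^2\beta^{3l+6}N^{4+4\log_2\beta}.
\]
If $\beta^{3l}\le\sqrt\gamma$, this forces $N\ge\gamma^c$ for a small enough $c$ and all large $\gamma$. \qed

\subsection{A saturated estimator}

The trade-off of Theorem~\ref{thm:tradeoff} depends on linearity. Run Algorithm~1 and Chebyshev iteration side by side for $N$ rounds. For a fixed $\tau>0$, let node $i$ output, in normalized coordinates,
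\[
\hat x_i^{\rm sat}=\hat x_i^{\rm Ch}+\operatorname{sat}\bigl(\hat x_i(N+1)-\hat x_i^{\rm Ch}\bigr),
\]
where $\operatorname{sat}$ clips each coordinate to $[-\tau\rho_N,\tau\rho_N]$. This adds one vector to each message. It requires no identifiers and no knowledge of the loop-free depth.

\begin{prop}\label{prop:sat}
On $\GG(\gamma,0)$, the estimator $\hat x^{\rm sat}$ is unbiased, and every node satisfies
\[
\E_i\le n_i(1+\tau)^2\rho_N^2 .
\]
Moreover,
\[
\sum_{i:\,l_i\ge N}\E_i\le\frac\Lambda N+e^{-\tau^2/2}\sum_in_i .
\]
\end{prop}

So this single estimator has bounded error at all times, and converges at the Chebyshev rate on every graph. With $\tau^2=2\log(2D/\varepsilon)$, it also reaches $\bar\E\le\varepsilon$ in $O(\log\gamma)$ rounds when the loop-free depth is at least of that order. By Theorem~\ref{thm:tradeoff}, an LMP estimator with bounded errors needs a power of $\gamma$ rounds to do the same, although the problem is linear and Gaussian.

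\section{Conclusions}\label{sec:conclusion}

For linear message passing, the choice between belief propagation and matrix inversion is decided by comparing the loop-free depth with $\log\gamma$. Above this scale, belief propagation is order-optimal and needs logarithmically many rounds. Below it, every estimator in the class needs polynomially many, and Chebyshev iteration is close to optimal among the safe ones. The speed of belief propagation cannot be separated from large errors on loopy networks by any linear redesign. A saturation at the output does separate them.

Two questions remain open. We have not determined the exponent of $N_{\rm a}$ for small loop-free depth. Nor do we know whether identifiers or nonlinear messages allow a fixed average accuracy on all bounded-degree networks in a number of rounds that is polylogarithmic in $\gamma$.

\appendix

\section{Proof of Lemma~\ref{lem:girth}}

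We use the construction of Margulis~\cite{margulis}. The case $l=0$ is trivial, so let $l\ge1$.

Orient the edges $e$ of $\B$, and assign to them free generators $g_e$ of a free subgroup of $SL_2(\mathbb Z)$. Let the integer $a$ bound the norms of the $g_e$ and their inverses, and put $m=a^{3l}+2$. Define a lift $\mathcal H$ of $\B$ whose nodes are the pairs $(i,g)$ with $g\in SL_2(\mathbb Z/m\mathbb Z)$. For each edge $e$ from $i$ to $j$, join $(i,g)$ to $(j,gg_e)$. The number of sheets is at most $m^4\le\beta^l$, where $\beta=(3a^3)^4$.

A cycle of length at most $2l+1$ in $\mathcal H$ would give a nonempty reduced word of that length which equals $I$ modulo $m$. Its entries are at most $a^{3l}$ in absolute value, so it would equal $I$ over $\mathbb Z$. This contradicts freeness.

Given a lift $\G$ of $\B$, consider the pairs formed by a node of $\G$ and a node of $\mathcal H$ with the same image in $\B$. Join two pairs when both coordinates are adjacent. This network is a lift of $\G$ with at most $\beta^l$ sheets. It is also a lift of $\mathcal H$, so it has no cycle of length at most $2l+1$. Its loop-free depth is therefore at least $l$. \qed

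\section{Proof of Lemma~\ref{lem:transfer}}

Copy each measurement of $\G$ to its $k$ preimages. The output at $\tilde\imath$ then equals the output at $i$, because the labeled trees agree. Noise-free data are copied to the noise-free data of the copied state, which proves unbiasedness.

Whiten the noises. Each coefficient in $f^T\hat x_i$ is the sum of $k$ coefficients in $f^T\hat x_{\tilde\imath}$, so the Cauchy--Schwarz inequality gives the variance bound. Finally, $\|\Gamma\|$ is the squared norm of the map from the whitened noise to the normalized error. Copying multiplies the norms of both vectors by $\sqrt k$. So this norm is at least as large on $\tilde\G$ as on $\G$. \qed

\section{Proof of Proposition~\ref{prop:cheb}}

We have
\[
\|Hx\|^2\le\sum_{\{i,j\}}2\gamma\bigl(\|x_i\|^2+\|x_j\|^2\bigr)\le2D\gamma\|x\|^2,
\]
so the spectrum of $J$ lies in $[1,\kappa]$. Let $\psi$ be the Chebyshev polynomial of degree $N$ for this interval, scaled so that $\psi(0)=1$. Then $|\psi|\le\rho_N$ on $[1,\kappa]$~\cite{golub}. Define
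\[
\hat x^{\rm Ch}=z_{\rm s}+\bigl(I-\psi(J)\bigr)J^{-1}H^T(z_{\rm j}-Hz_{\rm s}).
\]
Since $(1-\psi(\lambda))/\lambda$ is a polynomial of degree $N-1$, this is an $N$-round LMP estimator. It is unbiased because $z_{\rm j}-Hz_{\rm s}$ has mean zero. By~\eqref{eq:wls},
\[
\hat x^{\rm Ch}-\hat x^{\WLS}=\psi(J)(z_{\rm s}-\hat x^{\WLS}).
\]
By~\eqref{eq:gm}, this vector has covariance $\psi(J)^2(I-J^{-1})\le\rho_N^2I$. \qed

\section{Proof of Lemma~\ref{lem:markov}}

Suppose that $|p(\omega)|\le p(0)/2$ for every nonzero $\omega$. Let $f(t)$ be the mean of $p(\omega)$ when the coordinates of $\omega$ are independent and equal $1$ with probability $t$. Then $f$ is a polynomial of degree at most $N$, and $|f|\le p(0)$ on $[0,1]$. With $e_k$ the unit vectors,
\[
f'(0)=\sum_{k=1}^m\bigl(p(e_k)-p(0)\bigr)\le-\frac m2\,p(0).
\]
Markov's inequality~\cite{cheney} states that $|f'|\le2N^2\max_{[0,1]}|f|$ on $[0,1]$. Hence $m\le4N^2$, a contradiction. \qed

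\section{Proofs of Lemmas~\ref{lem:trace} and~\ref{lem:logdet}}

\begin{proof}[Proof of Lemma~\ref{lem:trace}]
For $Q,R>0$ and any matrix $B$ of compatible size,
\[
\tr B^TR^{-1}B\,(Q+B^TR^{-1}B)^{-1}=\tr BQ^{-1}B^T(R+BQ^{-1}B^T)^{-1}.
\]
Indeed, both sides equal the sum of $\lambda^2/(1+\lambda^2)$ over the singular values $\lambda$ of $R^{-1/2}BQ^{-1/2}$.

Take $B=H_{i,j}$, $Q=Q_{i\setminus j}(N)$ and $R=I+P_{j\to i}(N-1)$. Then $B^TR^{-1}B=Q_{j\to i}(N-1)$, and the identity reads
\[
\tr Q_{j\to i}(N-1)\Sigma_i(N)=F\bigl(P_{i\to j}(N),P_{j\to i}(N-1)\bigr).
\]
The sum of the left side over $j\in\mathcal N_i$ is $\tr(I-\Sigma_i(N))$. On the other hand,
\[
\tr\bigl(I-S_{i,j}(N)\bigr)=F\bigl(P_{i\to j}(N),P_{j\to i}(N)\bigr)+F\bigl(P_{j\to i}(N),P_{i\to j}(N)\bigr).
\]
Summing over nodes and edges proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:logdet}]
Put $Z_k=I+X+Y_k$ for $k=1,2$. Since $Z_1^{-1}-Z_2^{-1}\ge0$ and $X\le Z_1$,
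\begin{align*}
F(X,Y_1)-F(X,Y_2)&\le\tr Z_1(Z_1^{-1}-Z_2^{-1})=\tr(Y_2-Y_1)Z_2^{-1}\\
&\le\tr(Y_2-Y_1)(I+Y_2)^{-1}.
\end{align*}
By concavity of $\log\det$, the last expression is at most $\log\det(I+Y_2)-\log\det(I+Y_1)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:sat}}

The argument of $\operatorname{sat}$ is a difference of linear unbiased estimators, so it is a zero-mean Gaussian vector. Since $\operatorname{sat}$ is odd, $\hat x^{\rm sat}$ is unbiased.

Fix a coordinate. Let $e$, $e_1$ and $e_{\rm sat}$ be the deviations from $\hat x^{\WLS}$ of the Chebyshev estimate, the estimate of Algorithm~1 and the saturated estimate. By Proposition~\ref{prop:cheb}, $e$ is Gaussian with mean zero and variance at most $\rho_N^2$. The number $e_{\rm sat}$ is the point of $[e-\tau\rho_N,\,e+\tau\rho_N]$ closest to $e_1$. Hence
\[
|e_{\rm sat}|\le|e|+\tau\rho_N,\qquad |e_{\rm sat}|\le\max\bigl\{|e_1|,\,(|e|-\tau\rho_N)_+\bigr\}.
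\]
The first inequality gives $\mathbb E\,e_{\rm sat}^2\le(1+\tau)^2\rho_N^2$.

For the second, let $\varphi$ be the standard normal density. Since $\rho_N\le1$,
\[
\mathbb E(|e|-\tau\rho_N)_+^2\le2\int_0^\infty t^2\varphi(t+\tau)\,dt\le e^{-\tau^2/2}.
\]
So $\mathbb E\,e_{\rm sat}^2\le\mathbb E\,e_1^2+e^{-\tau^2/2}$. Summing over coordinates and applying Theorem~\ref{thm:fast} completes the proof. \qed

\end{document}
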